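# The Exact Number of Observations Needed to Elicit a Multi-Stage Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many independent observations a loss must use to elicit a statistic computed in stages, where each stage solves an estimating equation that depends on earlier stages. If stage $j$ uses $a_j$ observations, let $m^*$ be the largest of the numbers $a_j$ and $a_j+\min\{a_i,a_j\}$, where $i$ ranges over the ancestors of $j$. We construct a loss with $m^*$ observations. Under an independence condition on the stages, we prove that no smooth risk with a nondegenerate minimum can use fewer, even with any finite number of auxiliary reports. In particular, double sampling, which turns estimating equations with $a$ observations into a loss with $2a$, is optimal for every $a$. As applications, we find the full tradeoff between reports and observations for central moments and for the maximum mean discrepancy with a data-dependent bandwidth. The median heuristic needs exactly four observations.

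## 1 Introduction

Empirical risk minimization and forecast comparison both rest on a loss whose expectation is minimized by the statistic of interest. Many statistics, including the variance, have no such loss. One can then predict auxiliary quantities, or let the loss see several independent observations.

Let $\mathcal P$ be a convex set of distributions on $\mathcal Y$. A loss with $d$ *reports* and $m$ *observations* is a function $L:\mathcal R\times\mathcal Y^m\to\mathbb R$, where $\mathcal R\subseteq\mathbb R^d$, with finite risk
$$\ell(r,p)=\mathbb E_{p^{\otimes m}}L(r,Y_1,\dots,Y_m).\tag{1}$$
It *elicits* a statistic $\Gamma$ if $\ell(\cdot,p)$ has a unique minimizer $\rho(p)$ for every $p\in\mathcal P$, and $\Gamma=\psi\circ\rho$ for some link $\psi$.

Some restriction is needed, since one real number can encode a whole distribution (Frongillo and Kash, 2021). We call a loss *regular* if $\mathcal R$ is open, each $\ell(\cdot,p)$ is $C^\infty$, and its Hessian at $\rho(p)$ is positive definite. The loss need not be convex, and the link is arbitrary.

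The statistics we study are defined by estimating equations
$$V_j(t,p)=\mathbb E_{p^{\otimes a_j}}v_j(t,Y_1,\dots,Y_{a_j}),\qquad V(\theta(p),p)=0,\qquad \Gamma(p)=\theta_K(p).\tag{2}$$
The stages $j=1,\dots,K$ are the vertices of a directed acyclic graph, listed in topological order. Stage $j$ has *order* $a_j\ge1$, and its kernel $v_j$ depends on $t$ only through $t_j$ and the parent coordinates $t_{\mathrm{pa}(j)}$. We write $i\prec j$ if there is a directed path from $i$ to $j\neq i$, and assume $j\prec K$ for all $j<K$. Central moments and kernel statistics with an estimated bandwidth have this form.

Let $a=\max_ja_j$ and let $\mathbf Y,\mathbf Y'$ be independent batches of $a$ observations. *Double sampling* gives a loss with $2a$ observations:
$$\mathbb E\langle v(t,\mathbf Y),v(t,\mathbf Y')\rangle=\|V(t,p)\|^2.\tag{3}$$
Can auxiliary reports replace some of the extra observations? This is an instance of the question of Casalaina-Martin et al. (2017), who asked for the tradeoff between $d$ and $m$. The published lower bounds that we know of fix either $d=1$ or $m=1$, so they cannot decide it when $a\ge2$. We show that the answer is governed by
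$$m^*=\max\Big\{\max_j a_j,\ \max_{i\prec j}\big(a_j+\min\{a_i,a_j\}\big)\Big\}.\tag{4}$$

**Contributions.**

- **Upper bound:** A regular loss with $m^*$ observations and at most $K+K^2$ reports elicits $\Gamma$; see Theorem 1.
- **Matching lower bound:** Under an independence condition on the stages, no regular loss with fewer observations elicits $\Gamma$ with finitely many reports; see Theorem 2. The condition can be met for every graph and every choice of orders. Without auxiliary reports, the factor two in (3) is necessary even for arbitrary losses on four outcomes; see Proposition 1.
- **Exact frontiers:** We find all feasible pairs $(d,m)$ for the maximum mean discrepancy under three bandwidth rules, and for every central moment; see Section 4.

### 1.1 Literature Review

**Elicitation with one observation.** Elicitation complexity was introduced by Lambert et al. (2008) and developed by Frongillo and Kash (2021). For scalar statistics, having an estimating equation and having a loss are equivalent under continuity conditions (Steinwart et al., 2014). For vectors, integrability conditions separate the two (Frongillo and Kash, 2015; Fissler and Ziegel, 2016; Fissler and Hoga, 2021). The closest result to ours is due to Jia (2026): two equations identify the $n$th central moment, but eliciting it through an identifiable report takes $n$ coordinates. Our Lemma 3 is a formal power series counterpart of the invariant tangent space argument used there.

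**Elicitation with several observations.** Casalaina-Martin et al. (2017) introduced the model and proved lower bounds for a single report. They place smoothness and identifiability conditions on the report and the link, whereas our conditions are on the risk. Frongillo et al. (2019) study regression with such losses.

**Unbiased products and orthogonalization.** Multiplying independent copies to estimate a product of expectations is used by Baird (1995) for Bellman residuals and by Chen et al. (2024) for instrumental variable regression. Our upper bound combines this device with the first-order correction for nuisance parameters of Neyman (1959); see also Chernozhukov et al. (2018).

**Polynomials of high strength.** Ananyan and Hochster (2020) showed that forms which are not short sums of products behave like independent variables. We use the limiting version of this principle proved by Erman et al. (2019).

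## 2 A Loss with $m^*$ Observations

We first require that the equations in (2) are well posed.

**Assumption 1.** There are a bounded open box $\mathcal B\subset\mathbb R^K$ and constants $c,C>0$ such that:

- For each $p\in\mathcal P$, the map $V(\cdot,p)$ is $C^\infty$ on $\mathcal B$ and has a zero $\theta(p)\in\mathcal B$. Its first and second derivatives are bounded by $C$, and $\partial_{t_j}V_j\ge c$.
- If $m^*<2\max_ja_j$, the kernels $v_j$ are $C^1$ in $t$ with bounded derivatives.

The zero is then unique. We call stage $j$ *explicit* if $V_j=t_j-A_j(t_{\mathrm{pa}(j)},p)$.

**Intuition.** Take two explicit stages $\theta_1=A(p)$ and $\theta_2=D(\theta_1,p)$, of orders $a$ and $b$. Suppressing $p$, consider the risks
$$\tfrac12t_1^2-t_1A+(t_2-D(t_1))^2$$
and
$$\Lambda(\tfrac12t_1^2-t_1A)+\tfrac12t_2^2-t_2\big[D(t_1)+D'(t_1)(A-t_1)\big].$$
The first squares the second equation and uses $\max\{a,2b\}$ observations. In the second, the bracket equals $\theta_2+O((t_1-\theta_1)^2)$, and a large $\Lambda$ absorbs the error. It uses $a+b$ observations. The better of the two gives
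$$m^*=\begin{cases}a+b,&a\le b,\\ 2b,&b\le a\le2b,\\ a,&a\ge2b.\end{cases}\tag{5}$$

**Construction and Analysis.** Call stage $j$ *heavy* if $2a_j>m^*$, and *light* otherwise. Let $S$ be the set of stages $i$ with $i\prec j$ for some heavy $j$. Let $J(t,p)=D_{t_S}V_S(t,p)$.

Besides $t$, we report an $S\times S$ matrix $B$ with $B_{ii'}=0$ unless $i'=i$ or $i'\prec i$. Its intended value is $J(\theta,p)^{-1}$. For heavy $j$, let $F_j$ be the antiderivative of $V_j$ in $t_j$, taken from a fixed lower limit. Define
$$\ell((t,B),p)=\Lambda\big(\|V_S\|^2+\|BJ-I\|_F^2\big)+\sum_{j\text{ heavy}}\big(F_j-\nabla_{t_S}F_j^\top BV_S\big)+\sum_{j\text{ light},\,j\notin S}V_j^2.\tag{6}$$

**Theorem 1.** *Suppose Assumption 1 holds. For $B$ in a suitable bounded open box and $\Lambda$ large enough, (6) is the risk of a regular loss that elicits $\Gamma$ with $m^*$ observations and at most $K+K^2$ reports. If every stage in $S$ is explicit and has no parents, $K$ reports suffice.*

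**Proof techniques.** Formula (4) forces every ancestor of a heavy stage to be light, so its equation can be squared. The vector $-BV_S$ is a Newton step for these ancestors. Reporting $B$, instead of computing it from the observations, keeps the orders from adding up along a path. The proof is in Appendix A.

## 3 Lower Bounds with Fewer Observations

**Intuition.** The risk (1) is a polynomial of degree at most $m$ in $p$. Suppose the equations of stages $i\prec j$ behave like independent variables $x$ and $z$, of degrees $a_i$ and $a_j$. If $m<a_j+\min\{a_i,a_j\}$, the risk can contain neither a product $zz'$ nor a product $xz$. These are exactly the terms used by the two constructions behind (5). We show that auxiliary reports cannot substitute for them.

**Assumptions and Analysis.** The *strength* of a homogeneous polynomial, or form, is the least $s$ such that it is a sum of $s$ products of two forms of positive degree. The zero form has strength $0$, and a nonzero linear form has infinite strength. A quadratic form of strength $s$ has rank at most $2s$.

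Fix $P_0,P_1,\ldots\in\mathcal P$. Let $\mathcal P_N$ consist of the mixtures
$$p_u=P_0+\sum_{n=1}^Nu_n(P_n-P_0),\qquad u_n>0,\quad \sum_nu_n<1.$$
Let $\mathcal I$ be the set of pairs $(j,\alpha)$, where the multi-index $\alpha$ is supported on $\mathrm{pa}(j)$ if stage $j$ is explicit, and on $\mathrm{pa}(j)\cup\{j\}$ otherwise. Let $W_{j,\alpha}(t;u)$ be the part of degree $a_j$ of the polynomial $u\mapsto\partial_t^\alpha V_j(t,p_u)$.

**Assumption 2.** The sequence $(P_n)$ can be chosen so that:

1. For every $s$ and every finite subset of $\mathcal I$ whose stages have a common order, there is an $N$ with the following property. For all $t\in\mathcal B$, every nontrivial linear combination of the corresponding forms $W_{j,\alpha}(t;\cdot)$ has strength greater than $s$ on $\mathbb R^N$.
2. For all large $N$, there is $p\in\mathcal P_N$ at which $\big(D_tV(\theta(p),p)^{-1}\big)_{ji}\ne0$ whenever $i\prec j$.

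The first condition excludes stages that can be rewritten through finitely many statistics of lower order, or whose dependence on their parents has finite rank. The second says that the effect of a stage on a descendant does not cancel. Both can hold for any graph.

**Lemma 1.** *For every graph and all orders $a_1,\dots,a_K$, there is a system (2) on $\mathcal Y=\{0,1,2,\dots\}$ satisfying Assumptions 1 and 2, in which $\mathcal P_N$ is the open simplex on $N+1$ outcomes.*

Let $d_N(m)$ be the least number of reports of a regular loss with $m$ observations that elicits $\Gamma$ on $\mathcal P_N$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $m<m^*$, then $d_N(m)\to\infty$. In particular, no regular loss with $m$ observations and finitely many reports elicits $\Gamma$ on $\mathcal P$.*

*(b) If $K\ge2$, then for every $m$ we have $d_N(m)\ge2$ for all large $N$.*

*Assumption 2(2) is not needed when $K=2$ and $a_1\le a_2$.*

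**Remark 1.** Fix $b$ and let $a=1,\dots,b$ in (5). All these statistics are identified with $b$ observations, while their thresholds take every value from $b+1$ to $2b$.

**Proof techniques.** The difficulty is that a loss may involve arbitrary polynomials in $p$ that vary with the report. In general, no family of distributions holds all of them fixed while moving only stages $i$ and $j$. We replace such a family by an algebra homomorphism with this effect, which respects degrees and preserves the optimality conditions. The resulting formal risk is affine in $z$, with a coefficient that does not depend on $x$. We then find a subspace of dimension at most $d$ that contains $\nabla_z\Gamma$ and is closed under a derivation that moves $x$. This forces its dimension to be arbitrarily large.

**Additional discussion.** Integrability alone cannot prove Theorem 2. The function $\langle\lambda,V(t,p)\rangle$ uses only $\max_ja_j$ observations and has a nondegenerate saddle point at $(t,\lambda)=(\theta,0)$. The extra observations are needed to obtain a minimum.

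When auxiliary reports are not allowed, regularity can be dropped.

**Proposition 1.** *For every $a\ge1$, there is a statistic $\theta$ with values in $\mathbb R^2$ on four outcomes, defined by two stages of order $a$, such that no loss with fewer than $2a$ observations has $\theta(p)$ as its unique risk minimizer for all $p$.*

## 4 Two Elicitation Frontiers

**Maximum mean discrepancy.** Let $\mathcal P$ consist of all mixtures of the distributions $\mathcal N(\mu,1)$ with $\mu\in[0,1]$, and fix a reference distribution $q$ on $\mathbb R$. The squared maximum mean discrepancy with a Gaussian kernel (Gretton et al., 2012) is
$$D(t,p)=\iint e^{-(y-y')^2/(2t)}\,d(p-q)(y)\,d(p-q)(y').$$

**Corollary 1.** *A regular loss with $d$ reports and $m$ observations that elicits $D(t(p),p)$ exists exactly in the following cases.*

| Squared bandwidth $t(p)$ | Feasible pairs |
|---|---|
| A positive constant | $d\ge1,\ m\ge2$ |
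| $\mathbb E_pY^2$ | $d\ge2,\ m\ge3$ |
| The median of $(Y-Y')^2$, for independent $Y,Y'\sim p$ | $d\ge2,\ m\ge4$ |

**Central moments.** Casalaina-Martin et al. (2017) elicit $\mu_n=\mathbb E(Y-\mathbb EY)^n$ with $(d,m)=(k+1,\lceil n/k\rceil)$ for $1\le k\le n$, and leave lower bounds open. The dependence on the mean has finite rank here, but the lemmas behind Theorem 2 still give the full answer.

**Corollary 2.** *Let $n\ge2$, and let $\mathcal P$ be all distributions on a set $\mathcal Y\subseteq[0,1]$ with at least $n+1$ points. A regular loss eliciting $\mu_n$ exists if and only if $d\ge n$, or $m\ge n$, or $\min\{d,m\}\ge2$.*

The case $m=1$ is the analogue for regular losses of the theorem of Jia (2026).

## 5 Conclusion

We showed that (4) is the exact number of observations with which a regular loss can elicit a multi-stage statistic with independent stages. Squaring and first-order correction attain this number, and no finite set of auxiliary reports lowers it. Our proof gives no rate for the growth of $d_N(m)$ below the threshold. Other remaining questions are the extension of Theorem 2 to nonsmooth or degenerate risks, and the exact threshold for systems whose graph has cycles.

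## A Proofs for Section 2

### A.1 Proof of Theorem 1

All constants below are uniform in $p$.

**The report set.** The matrices with the sparsity pattern of $B$ form an algebra containing $J$. Since $J$ is triangular with bounded entries and diagonal at least $c$, the matrix $B^*=J(\theta,p)^{-1}$ has the same pattern and is uniformly bounded. Let $B$ range over a bounded open box containing every $B^*$.

**The number of observations.** If $j$ is heavy and $i\prec j$, then
$$a_j+\min\{a_i,a_j\}\le m^*<2a_j.$$
Hence $a_i<a_j$ and $a_i+a_j\le m^*$, so $i$ is light.

When a heavy stage exists, Assumption 1 lets us differentiate and integrate the kernels under the expectation. Thus the entries of $V_S$ and $BJ-I$ are expectations of order at most $m^*/2$, and $F_j$ and its first derivatives are expectations of order $a_j$. A term $\partial_{t_i}F_j\,B_{ii'}V_{i'}$ vanishes unless $i'\prec j$, and in that case its orders sum to at most $m^*$. Evaluating the factors of each product on disjoint batches gives a loss with $m^*$ observations and risk (6).

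**The minimizer.** Moving the parent coordinates of $t$ to those of $\theta$ gives
$$c|t_j-\theta_j|\le|V_j(t,p)|+C\sum_{i\in\mathrm{pa}(j)}|t_i-\theta_i|.\tag{7}$$
Since $S$ is closed under taking parents, $\|t_S-\theta_S\|=O(\|V_S\|)$. Also,
$$\|B-B^*\|=O(\|BJ(\theta,p)-I\|)=O\big(\|BJ(t,p)-I\|+\|t_S-\theta_S\|\big).$$
Put $e=\|t_S-\theta_S\|+\|B-B^*\|$. The expression multiplying $\Lambda$ in (6) is therefore at least $c_1e^2$ for some $c_1>0$.

Taylor's theorem gives $BV_S=t_S-\theta_S+O(e^2)$. So for heavy $j$,
$$F_j-\nabla_{t_S}F_j^\top BV_S=F_j(\theta_S,t_j)+O(e^2)\ge F_j(\theta)+\tfrac c2(t_j-\theta_j)^2-O(e^2).$$
For large $\Lambda$, it follows that
$$\ell((t,B),p)-\ell((\theta,B^*),p)\ge e^2+\tfrac c2\sum_{j\text{ heavy}}(t_j-\theta_j)^2+\sum_{j\text{ light},\,j\notin S}V_j^2.$$
By (7) and induction on $j$, the right side is at least $c_2\|(t,B)-(\theta,B^*)\|^2$ for some $c_2>0$. The smooth risk thus has the unique minimizer $(\theta,B^*)$, with a positive definite Hessian.

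If the stages in $S$ are explicit and have no parents, then $J=I$. We then fix $B=I$ and do not report it. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 2

We use one published result and three lemmas, which are proved afterwards.

**Fact** (Erman et al., 2019). *Let $\mathbb F$ be a field of characteristic zero. Let $\mathbf R_n$ consist of all formal, possibly infinite, $\mathbb F$-linear combinations of monomials of degree $n$ in $u_1,u_2,\dots$. Put $\mathbf R=\bigoplus_{n\ge0}\mathbf R_n$ and $\mathbf R_+=\bigoplus_{n\ge1}\mathbf R_n$. Then $\mathbf R$ is a polynomial ring: any homogeneous elements of $\mathbf R_+$ whose images form a basis of $\mathbf R_+/\mathbf R_+^2$ are algebraically independent and generate $\mathbf R$.*

**Lemma 2.** *Let $u\mapsto p_u$ be an affine family on an open set $O\subset\mathbb R^N$, with $\Gamma(p_u)$ smooth in $u$. Suppose a regular loss elicits $\Gamma$ on this family. Then near each point of a dense subset of $O$, the minimizer $\rho$ is smooth in $u$ and the link can be chosen smooth.*

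Let $\mathbb F$ be an ordered field, and let $x$ and $z=(z_0,\dots,z_{k-1})$ be variables. A *formal elicitation* of $f\in\mathbb F[[x,z]]$ with $d$ reports consists of $\ell\in\mathbb F[[r,x,z]]$, $\rho\in\mathbb F[[x,z]]^d$ and $\psi\in\mathbb F[[r]]$ such that
$$\rho(0)=0,\qquad\nabla_r\ell(\rho,x,z)=0,\qquad\nabla_r^2\ell(0)\succ0,\qquad f=\psi(\rho).\tag{8}$$

**Lemma 3.** *Suppose (8) holds with $\ell=\ell_0(r,x)+\langle\ell_1(r),z\rangle$. Suppose also that $\nabla_zf=\lambda\,(1,\tau,\dots,\tau^{k-1})$ for a nonzero $\lambda\in\mathbb F[[x,z]]$ and a nonconstant $\tau\in\mathbb F[[x]]$. Then $D_z\rho$ has rank $k$ over the fraction field of $\mathbb F[[x,z]]$. In particular, $d\ge k$.*

**Lemma 4.** *Suppose (8) holds with $d=1$, that $\ell$ has degree at most $m$ in $(x,z)$, and that $\partial_{z_0}f(0)\ne0$. Let $z_0=\zeta(x,z_1,\dots,z_{k-1})$ be the formal solution of $f=f(0)$. Then some polynomial $Q(x,z)$ of degree at most $m$, with $\partial_{z_0}Q(0)\ne0$, vanishes under the substitution $z_0=\zeta$.*

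Suppose that $d_N(m)\le d$ for infinitely many $N$. By adding dummy reports with a quadratic penalty, we may assume that each of these losses has exactly $d$ reports.

**Step 1: Passing to formal series.** The implicit function theorem and uniqueness of the zero show that $\theta$ is smooth on $\mathcal P_N$. The condition in Assumption 2(2) is open. So for each large $N$ in our sequence, we can choose a base point at which both it and the conclusion of Lemma 2 hold. Translate $u$, $t$ and $r$ so that the base point and the values of $\theta$ and $\rho$ there are zero. Near $u=0$,
$$\nabla_r\ell(\rho(u),u)=0,\qquad\psi(\rho(u))=\theta_K(u),\qquad V(\theta(u),u)=0.\tag{9}$$

Let $\mathbb F$ be the ultrapower of $\mathbb R$ along a nonprincipal ultrafilter on these values of $N$. It is an ordered field. For each function in (9) and each monomial, the sequence of Taylor coefficients defines an element of $\mathbb F$. This gives:

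- series $\rho$ and $\theta$ with entries in $\widehat{\mathbf R}=\prod_n\mathbf R_n$ and no constant terms;
- a series $\psi\in\mathbb F[[r]]$;
- a series $\ell\in\mathbf R[[r]]$ whose coefficients have degree at most $m$;
- series $V_j=\sum_\alpha U_{j,\alpha}t^\alpha$, where $U_{j,\alpha}\in\mathbf R$ has degree at most $a_j$ and is constant for $(j,\alpha)\notin\mathcal I$.

Each coefficient of an identity in (9) is a polynomial relation among finitely many Taylor coefficients. Hence (9) holds for these series. By Łoś's theorem, $\nabla_r^2\ell(0)$ is positive definite. For the same reason, the triangular matrix $J_0=D_tV(0,0)$ is invertible, and $(J_0^{-1})_{ji}\ne0$ whenever $i=j$ or $i\prec j$.

**Step 2: Choosing generators.** For $(j,\alpha)\in\mathcal I$, let $\bar U_{j,\alpha}$ be the part of $U_{j,\alpha}$ of degree $a_j$. Translating $u$ does not change this part, so it comes from the forms $W_{j,\alpha}/\alpha!$.

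These elements are linearly independent modulo $\mathbf R_+^2$. Otherwise, a nontrivial combination of finitely many of them, of a common degree, would be a sum of some number $s$ of products of forms of positive degree. Let $N_0$ be given by Assumption 2(1) for this finite set and this $s$, and put $u_n=0$ for $n>N_0$. The relation now involves finitely many elements of $\mathbb F$. By Łoś's theorem it holds over $\mathbb R$ at one of the base points, contradicting Assumption 2(1).

By the Fact, the $\bar U_{j,\alpha}$ extend to a set of homogeneous free generators of $\mathbf R$.

**Step 3: A homomorphism that moves two stages.** Fix $i\prec j$, a parent $l$ of $j$ with $l=i$ or $i\prec l$, and an integer $k\ge1$. Give $x$ weight $a_i$ and each $z_n$ weight $a_j$. With $e_i,e_j$ the coordinate vectors, define
$$\widetilde V(t,x,z)=V(t,0)-x\,e_i-\Big(\sum_{n=0}^{k-1}z_nt_l^n\Big)e_j.\tag{10}$$
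Let $\widetilde U_{j',\alpha}$ be the coefficient of $t^\alpha$ in $\widetilde V_{j'}$. It has weighted degree at most $a_{j'}$ and the same constant term as $U_{j',\alpha}$. The two coincide when $(j',\alpha)\notin\mathcal I$.

Define an $\mathbb F$-algebra homomorphism $\sigma:\mathbf R\to\mathbb F[x,z]$ on the generators, by induction on their degree:
$$\sigma(\bar U_{j',\alpha})=\widetilde U_{j',\alpha}-\sigma(U_{j',\alpha}-\bar U_{j',\alpha}),$$
with every other generator sent to zero. This is well defined because $U_{j',\alpha}-\bar U_{j',\alpha}$ is a polynomial in generators of lower degree. By construction, $\sigma V=\widetilde V$.

By induction, a generator of degree $n$ is sent to a polynomial of weighted degree at most $n$ with no constant term. Generators of degree greater than $a=\max_{j'}a_{j'}$ are sent to zero. Hence every element of $\sigma(\mathbf R_n)$ has weighted degree at most $n$ and vanishes at the origin to order at least $n/a$.

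The second property lets us extend $\sigma$ termwise to a continuous homomorphism $\widehat{\mathbf R}\to\mathbb F[[x,z]]$. It preserves constant terms and commutes with the substitutions in (9). Therefore $(\sigma\ell,\sigma\rho,\psi)$ is a formal elicitation of $f=\sigma\theta_K$, and $\sigma\ell$ has weighted degree at most $m$ in $(x,z)$.

To compute $f$, let $\Phi(x,w)$ be the formal solution of $V(\Phi,0)=xe_i+we_j$ with $\Phi(0)=0$. The system is triangular and $l<j$, so $\tau=\Phi_l$ depends only on $x$. Since $\widetilde V(\sigma\theta,x,z)=0$, uniqueness of formal solutions gives
$$f=\Phi_K\Big(x,\sum_{n=0}^{k-1}z_n\tau(x)^n\Big).\tag{11}$$
Here $\tau'(0)=(J_0^{-1})_{li}\ne0$ and $\partial_w\Phi_K(0)=(J_0^{-1})_{Kj}\ne0$.

**Step 4: Proof of (a).** Suppose first that $m<a_j+\min\{a_i,a_j\}$ for some $i\prec j$. Apply Step 3 with $k=d+1$. Every monomial divisible by $xz_n$ or by $z_nz_{n'}$ has weight greater than $m$. Hence
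$$\sigma\ell=\ell_0(r,x)+\langle\ell_1(r),z\rangle.$$
By (11), Lemma 3 applies and gives $d\ge d+1$, a contradiction.

Otherwise, $m<m^*$ means that $m<a_i$ for some $i$. Construct $\sigma$ as in Step 3, omitting the last term of (10). Then $\sigma\ell$ does not involve $x$, and its invertible Hessian forces $\sigma\rho=0$. So $f$ is constant, whereas $f'(0)=(J_0^{-1})_{Ki}\ne0$. This proves (a).

**Step 5: Proof of (b).** Suppose $d=1$. Apply Step 3 with $j=K$, with $i=l$ a parent of $K$, and with $k=m+2$. Let $w(x)$ solve $\Phi_K(x,w(x))=0$ with $w(0)=0$. Take $Q$ from Lemma 4 and set $z_1=\dots=z_m=0$. The remaining polynomial is nonzero, and
$$Q\big(x,\ w(x)-z_{m+1}\tau^{m+1},\ z_{m+1}\big)=0.$$
Write its part of highest degree in $(z_0,z_{m+1})$ as $\sum_nc_n(x)z_0^nz_{m+1}^{e-n}$. The coefficient of $z_{m+1}^e$ in the last display gives
$$\sum_nc_n(x)(-\tau^{m+1})^n=0.$$
Now $\deg c_n\le m$, and $\tau$ vanishes to order exactly one. The nonzero summands therefore vanish to distinct orders and cannot cancel. This proves (b).

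If $K=2$ and $a_1\le a_2$, both parts use only $i=l=1$ and $j=2$. They then need only the diagonal entries of $J_0^{-1}$, which are nonzero by Assumption 1. ∎

### B.2 Proof of Lemma 2

The risk is a polynomial of degree at most $m$ in $u$. By interpolation, its coefficients are linear combinations of finitely many functions $\ell(\cdot,p_u)$. It is therefore jointly smooth in $(r,u)$.

Write $\mathcal R$ as a countable union of compact sets $\mathcal R_n$, and put $O_n=\{u:\rho(p_u)\in\mathcal R_n\}$. Limits of minimizers are minimizers, and minimizers are unique. So $O_n$ is closed in $O$ and $\rho$ is continuous on it. By Baire's theorem, the interiors of the $O_n$ have a dense union. On this union, the implicit function theorem applied to $\nabla_r\ell=0$ shows that $\rho$ is smooth.

The rank of $D\rho$ is locally constant on a dense open subset of that union. Near such a point, the rank theorem gives coordinates in which $\rho(u)=(u_1,\dots,u_e,0)$. Since $\Gamma$ is smooth and constant on the fibers of $\rho$, it is a smooth function of $u_1,\dots,u_e$. This function is the required link. ∎

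### B.3 Proof of Lemma 3

We work over the fraction field $\mathbb K$ of $\mathbb F[[x,z]]$. Put
$$H=\nabla_r^2\ell(\rho,x,z),\qquad R=D_z\rho,\qquad g=\ell_1(\rho).$$
Differentiating $\nabla_r\ell(\rho,x,z)=0$ in $z$ gives $D\ell_1(\rho)=-R^\top H$. Hence
$$D_zg=-R^\top HR,\qquad\partial_xg=-R^\top H\,\partial_x\rho,\qquad\nabla_zf=R^\top\nabla\psi(\rho).\tag{12}$$

We claim that $v^\top Hv\ne0$ for every nonzero $v\in\mathbb K^d$. Clear denominators and let $v_0$ be the lowest nonzero homogeneous part of $v$. The lowest part of $v^\top Hv$ is $v_0^\top H(0)v_0$, which is nonzero because $H(0)\succ0$ over an ordered field.

It follows that $R^\top HR$ and $R$ have the same kernel. So the column space $E\subseteq\mathbb K^k$ of $R^\top$ is spanned by the vectors $\partial_{z_n}g$. By (12), $E$ contains $\partial_xg$ and $\nabla_zf$.

Choose $c_n\in\mathbb K$ such that the derivation $X=\partial_x-\sum_nc_n\partial_{z_n}$ satisfies $Xg=0$. Differentiating this equation in $z_i$ gives
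$$X(\partial_{z_i}g)=\sum_n(\partial_{z_i}c_n)\,\partial_{z_n}g\in E.$$
By the Leibniz rule, $XE\subseteq E$.

Let $h(w)=(1,w,\dots,w^{k-1})$. Then $h(\tau)=\lambda^{-1}\nabla_zf\in E$, and $Xh^{(n)}(\tau)=\tau'h^{(n+1)}(\tau)$ with $\tau'\ne0$. So $E$ contains $h(\tau),h'(\tau),\dots,h^{(k-1)}(\tau)$. These form a triangular matrix with diagonal $0!,1!,\dots,(k-1)!$. Hence $\operatorname{rank}R=\dim E=k$. ∎

### B.4 Proof of Lemma 4

Since $\partial_{z_0}f(0)=\psi'(0)\,\partial_{z_0}\rho(0)$, both factors are nonzero. Let $Q=\partial_r\ell(0,x,z)$. Differentiating the optimality condition gives
$$\partial_{z_0}Q(0)=-\partial_r^2\ell(0)\,\partial_{z_0}\rho(0)\ne0.$$
Substituting $z_0=\zeta$ gives $\psi(\rho)=\psi(0)$, and hence $\rho=0$. The optimality condition then reads $Q=0$. ∎

### B.5 Proof of Lemma 1

Partition the positive integers into infinite sets $\mathcal Y_1,\dots,\mathcal Y_K$. Choose vectors $\omega_y$, for $y\in\mathcal Y_j$, that are dense in $(0,1/K)^{\mathrm{pa}(j)}$. Let $\mathcal P$ contain all distributions, let $P_n=\delta_n$, and define
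$$V_j(t,p)=t_j-\frac13\sum_{y\in\mathcal Y_j}p_y^{a_j}\exp\langle\omega_y,t_{\mathrm{pa}(j)}\rangle.$$
The sum has a kernel of order $a_j$, supported on tuples of equal outcomes. By induction $\theta_j\in[0,1]$, and Assumption 1 holds with $\mathcal B=(-1,2)^K$.

Write $D_tV=I-M$. For large $N$, the matrix $M$ is nonnegative, and $M_{ji}>0$ for every edge from $i$ to $j$. Thus $(I-M)^{-1}=\sum_nM^n$ satisfies Assumption 2(2).

A combination $\sum c_{j,\alpha}W_{j,\alpha}$ of a common order $a$ is a diagonal form. For $y\in\mathcal Y_j$, the coefficient of $u_y^a$ is a nonzero multiple of $\sum_\alpha c_{j,\alpha}\omega_y^\alpha$. If $c\ne0$, infinitely many coefficients are nonzero, and which ones does not depend on $t$. By compactness of the unit sphere in $c$, a single $N$ gives more than $2s$ nonzero coefficients for all $c\ne0$.

This settles $a=1$. For $a\ge2$, the complex zero set of the gradient has codimension greater than $2s$. The gradient of a sum of $s$ products vanishes on the common zeros of its $2s$ factors, a set of codimension at most $2s$. So the strength exceeds $s$. ∎

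### B.6 Proof of Proposition 1

Let $\mathcal Y=\{0,1,2,3\}$ and $s_i=12p_i-3$ for $i=1,2,3$. Every $s\in[-1,1]^3$ comes from a distribution. With $T_a$ the Chebyshev polynomial of degree $a$, put
$$(x,z_0,z_1)=(T_a(s_1),T_a(s_2),T_a(s_3)),\qquad\theta=(x,\ z_0+xz_1).$$
The equations $t_1-x=0$ and $t_2-z_0-t_1z_1=0$ have order $a$. Suppose a loss with $m<2a$ has $\theta$ as its unique risk minimizer.

For $x=\cos\varphi$, average over the $a$ preimages $\cos((\varphi+2\pi n)/a)$ of $x$ under $T_a$. For $e<2a$, the average of $T_e$ is $1$ if $e=0$, is $x$ if $e=a$, and is $0$ otherwise. The risk is a combination of products $T_{e_1}(s_1)T_{e_2}(s_2)T_{e_3}(s_3)$ with $e_1+e_2+e_3<2a$. Its average $\bar\ell$ over the $a^3$ preimages of $(x,z)\in(-1,1)^3$ is therefore affine in $(x,z)$, and is still uniquely minimized at $\theta$.

The function $G=-\min_r\bar\ell$ is convex. It is affine on each level set of $\theta$, and these are the integral lines of $v=(0,-x,1)$. Put $Z=\partial_{z_1}-x\partial_{z_0}$. In the sense of distributions,
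$$v^\top(D^2G)v=Z^2G=0.$$
Since $D^2G$ is a positive semidefinite matrix-valued measure, $(D^2G)v=0$. Thus $\partial_{z_0}(ZG)=0$ and $\partial_x(ZG)=-\partial_{z_0}G$. Equating mixed derivatives gives $\partial_{z_0}^2G=0$.

So $G$ is affine on every segment in the direction $z_0$. If $r$ is optimal at the midpoint of such a segment, the affine function $-\bar\ell(r,\cdot)\le G$ agrees with $G$ there, and hence on the whole segment. Then $r$ is optimal throughout, although $\theta_2$ varies. This is a contradiction. ∎

## C Proofs for Section 4

### C.1 Proof of Corollary 1

A constant bandwidth gives one explicit stage of order two. For the other rules, take $V_2=t_2-D(t_1,p)$, together with
$$V_1=t_1-\mathbb E_pY^2\qquad\text{or}\qquad V_1=\Pr{}_p\big((Y-Y')^2\le t_1\big)-\tfrac12.$$
The three values of $m^*$ are $2$, $3$ and $4$.

In each case $t(p)$ stays in a compact subinterval of $(0,\infty)$. On any such interval, the kernel of $D$ has bounded derivatives in $t$. There, the density of $(Y-Y')^2$ is also smooth, bounded below, and bounded together with its derivatives, uniformly in $p$. So Assumption 1 holds, and Theorem 1 gives the upper bounds.

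For the lower bounds, it remains to verify Assumption 2(1). Let $P_n=\mathcal N(\xi_n,1)$ with distinct $\xi_n\in[0,1]$. The only form of order one is $-\sum_nu_n(\xi_n^2-\xi_0^2)$, which is nonzero. Put $\phi_u(\omega)=\sum_nu_n(e^{\mathrm i\xi_n\omega}-e^{\mathrm i\xi_0\omega})$. Up to sign, the quadratic forms are
$$\frac1{2\pi}\int\kappa(\omega)e^{-\omega^2}|\phi_u(\omega)|^2\,d\omega,$$
where
$$\kappa=\partial_t^n\big(\sqrt{2\pi t}\,e^{-t\omega^2/2}\big)\qquad\text{or}\qquad\kappa=\partial_t^n\frac{2\sin(\sqrt t\,\omega)}{\omega}.$$
A function of the first kind is $e^{-t\omega^2/2}$ times a polynomial of degree exactly $2n$. A function of the second kind has $\limsup_{\omega\to\infty}|\kappa(\omega)|/\omega^{n-1}\in(0,\infty)$. Hence every nontrivial combination has a nonzero, even, analytic symbol $\kappa$ of at most polynomial growth.

Suppose a finitely supported $u\ne0$ is orthogonal to every direction under the resulting bilinear form. Then the entire function
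$$\xi\mapsto\int\kappa(\omega)e^{-\omega^2}\phi_u(\omega)e^{-\mathrm i\xi\omega}\,d\omega$$
takes the same value at every $\xi_n$. These points accumulate, so the function is constant, and it is zero by the Riemann–Lebesgue lemma. This gives $\kappa\phi_u\equiv0$, which is impossible for two nonzero analytic functions. The rank on $\mathbb R^N$ therefore tends to infinity.

Finally, consider pairs consisting of a unit coefficient vector and a value of $t$ in a compact interval. Those with rank at most $2s$ on $\mathbb R^N$ form a decreasing sequence of compact sets with empty intersection, so one of these sets is empty. This proves Assumption 2(1), and Theorem 2 gives the lower bounds. ∎

### C.2 Proof of Corollary 2

Squared loss on the first $n$ raw moments gives $(d,m)=(n,1)$. Since $\mu_n$ is a sum of products of at most $n$ expectations, it has an unbiased kernel of order $n$, and squared loss on this kernel gives $(1,n)$. Theorem 1, applied to $t_1-\mathbb EY$ and $t_2-\mathbb E(Y-t_1)^n$, gives $(2,2)$.

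For the lower bounds, restrict to the open simplex on $n+1$ points. Since the Vandermonde matrix is invertible,
$$x=\mathbb EY,\qquad z_j=(-1)^j\binom nj\mathbb EY^{n-j}\quad(0\le j\le n-2)$$
are affine coordinates on it. In these coordinates,
$$\mu_n=(1-n)(-x)^n+\sum_{j=0}^{n-2}z_jx^j.$$
Taylor expansion at a point given by Lemma 2 yields a formal elicitation over $\mathbb R$.

If $d=1$, Lemma 4 gives a nonzero polynomial of degree at most $m$ that vanishes on a level set $\mu_n=c$. Since $\mu_n-c$ is monic and linear in $z_0$, it divides this polynomial. Hence $m\ge n$.

If $m=1$, Lemma 3 shows that $D_z\rho$ is injective at some nearby point $u'$. Suppose $d<n$. The $d$ affine equations $\nabla_r\ell(\rho(u'),u)=0$ then hold on a line through $u'$. By the implicit function theorem, $\rho$ is constant on this line near $u'$, and so is $\mu_n$. Injectivity of $D_z\rho$ forces $x$ to vary along the line.

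We finish with an observation that Jia (2026) credits to Frongillo and Kash. On such a line, $\mu_n$ is a polynomial in $x$ with leading term $(1-n)(-x)^n$, so it cannot be locally constant. Hence $d\ge n$. ∎
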